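# A crystallization threshold for the optimal anisotropy in the Cheeger problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The anisotropic Cheeger constant of the ball can be minimized with respect to the anisotropy by fixing the volume of either the Wulff shape or its polar. We interpolate between the two constraints, giving weight $\gamma\in[0,1]$ to the second, and ask when the Euclidean norm is optimal. In the plane we prove that this happens if and only if $\gamma\le 3/4$. Just above this value all minimizers are regular polygons, whose number of sides diverges like $(\gamma-3/4)^{-1/2}$. Each regular $n$-gon with $n\ge6$ even is the unique minimizer on an interval of weights. In every dimension $N$ there is a threshold in $(0,1)$, and it tends to zero as $N\to\infty$.

## 1. Introduction

Let $\mathcal K_N$, $N\ge2$, be the class of compact, convex, origin-symmetric subsets of $\mathbb R^N$ with non-empty interior. For a compact convex set $K$ we write $\Phi_K^\circ(z)=\max_{y\in K}z\cdot y$. If $K\in\mathcal K_N$, this is a norm whose unit ball is the polar body $K^\circ$. It defines a perimeter, with Wulff shape $K$, and a Cheeger constant:
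$$
\operatorname{Per}_K(E)=\int_{\partial^*E}\Phi_K^\circ(\nu_E)\,d\mathcal H^{N-1},\qquad
h_K(\Omega)=\inf_{E\subset\Omega,\ |E|>0}\frac{\operatorname{Per}_K(E)}{|E|}.
$$

Parini and Saracco [PS] proposed to keep $\Omega$ fixed and to minimize in $K$. This requires a normalization, and they single out two: prescribing $|K|$, or prescribing $|K^\circ|$. When $\Omega$ is the Euclidean unit ball $B$, the outcomes are opposite. With the first normalization, the only optimal $K$ is a ball. With the second, they show in the plane that the disc is not optimal and that the square is the best regular polygon. They conjecture that the square is the best anisotropy.

It is then natural to ask where, and how, the symmetry is lost between the two problems. For $\gamma\in[0,1]$ we consider the scale invariant functional
$$
\mathcal J_\gamma[K]:=h_K(B)\,|K|^{-\frac{1-\gamma}N}|K^\circ|^{\frac\gamma N}=\mathcal J_0[K]\,V(K)^{\frac\gamma N},\tag{1.1}
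$$
where $V(K)=|K||K^\circ|$ is the Mahler volume. The functionals of [PS] are $\mathcal J_0$ and $\mathcal J_1$. The ball minimizes $\mathcal J_0$ and maximizes $V$, so $\gamma$ measures the strength of the term that opposes it.

Optimization over norms with prescribed $|K^\circ|$ goes back to Petty's geominimal surface area [Pe] and to the optimal Sobolev norms of [LYZ]. Eigenvalues and torsion, with a different normalization, are treated in [BF]. Polygonal minimizers are known for functionals with a concavity property [LN], and parameter-dependent families of optimal polygons appear in [BH]. The mechanism here is different, since the disc remains a local minimizer in the $C^2$ topology for every $\gamma\in[0,1]$ (Remark 5.1). To our knowledge, (1.1) has not been studied for $0<\gamma<1$.

Our main result, Theorem 3.3, is that the planar threshold is exactly $\gamma=3/4$. In particular,
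$$
h_K(B)^8\,|K^\circ|^3\ge 256\,\pi^2\,|K|\qquad\text{for all }K\in\mathcal K_2,
$$
with equality only for discs. The same theorem shows that infinitely many transitions accumulate at $3/4$. For $\gamma$ slightly larger, all minimizers are regular polygons, and every even number of sides $n\ge6$ occurs for some $\gamma$. The proof compares an arbitrary anisotropy with a regular polygon having a *real* number of sides. Its key ingredient is a sharp lower bound for the area of the polar of a polygon in terms of its side lengths (Proposition 2.3).

In dimension $N$ the ball is optimal exactly for $\gamma\le\gamma_N$, where
$$
\frac1{3N^2}\le\gamma_N\le1-\Big(1-\frac1N\Big)^N,\qquad \lim_{N\to\infty}\gamma_N=0.\tag{1.2}
$$
Thus the non-optimality of the ball for $\mathcal J_1$, proved in [PS] for $N=2$, holds in all dimensions.

Section 2 collects the tools. Section 3 contains the planar theorem and the lower bound in (1.2). The rest of (1.2) follows from the examples of Section 4.

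## 2. Preliminary results

### 2.1. The anisotropic Cheeger problem

We take $B$ closed, and write $\omega_N=|B|$, $\oplus$ for Minkowski addition, and $B\ominus K=\{y:y+K\subset B\}$. The map $K\mapsto h_K(B)$ is monotone and $1$-homogeneous, hence continuous on $\mathcal K_N$ in the Hausdorff distance. Wulff's inequality states that
$$
\operatorname{Per}_K(E)\ge N|K|^{1/N}|E|^{1-1/N},\tag{2.1}
$$
with equality exactly for homothetic copies of $K$. It implies that balls are the only minimizers of $\mathcal J_0$, see [PS, Sect. 1].

**Theorem 2.1** ([KN, Thm. 5.1]). *If $K\in\mathcal K_2$, then $1/h_K(B)$ is the unique $\rho>0$ such that $|B\ominus\rho K|=\rho^2|K|$.*

In any dimension, if $K$ is smooth with positive curvature, the infimum defining $h_K(B)$ is attained by a convex set. See [DDG, Thm. 3.2] and [KN].

### 2.2. The Mahler volume

We use three known facts.

- $V(K)\le V(B)$ on $\mathcal K_N$ (Blaschke–Santaló, see [Sc, Sect. 10.5]).
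- $V(K)\ge8$ on $\mathcal K_2$ (Mahler [Ma]).
- If $K_\tau=\operatorname{conv}\{\pm(v_i+\tau a_ie)\}$ belongs to $\mathcal K_2$ for $\tau$ in an interval, where $v_i,e\in\mathbb R^2$ and $a_i\in\mathbb R$, then $\tau\mapsto1/|K_\tau^\circ|$ is convex (Campi–Gronchi [CG]).

### 2.3. Regular polygons

For $s\in[0,1]$ and $\beta\in[0,\pi/2)$ set
$$
f(s)=\arcsin s+s\sqrt{1-s^2}=2\int_0^s\sqrt{1-r^2}\,dr,\qquad g(\beta)=\frac{\sin^3\beta}{\cos\beta}.
$$
For $t\in(0,\pi/2)$ let $x(t)=f^{-1}(t)$ and $\alpha(t)=\arcsin x(t)$, so that $t=\alpha+\sin\alpha\cos\alpha$. Define
$$
A(t)=\frac\pi t\,x(t)^2\cot t,\qquad A^\circ(t)=\frac\pi t\,\frac{g(t)}{x(t)^2},
$$
extended continuously by $A(0)=\pi/4$ and $A^\circ(0)=4\pi$.

Let $T=\{0\}\cup\{\pi/n:n\ge4\text{ even}\}$. Let $W_{\pi/n}$ be the regular $n$-gon with side $2x(\pi/n)$, and let $W_0=\frac12B$. By the computation in [PS, Sect. 4.2],
$$
h_{W_t}(B)=1,\qquad |W_t|=A(t),\qquad |W_t^\circ|=A^\circ(t)\qquad(t\in T).
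$$
Thus $2\log\mathcal J_\gamma[W_t]=j_\gamma(t)$, where
$$
j_\gamma(t):=\gamma\log A^\circ(t)-(1-\gamma)\log A(t)=2\gamma\log\frac{\pi\sin t}{t}-\log A(t).
$$
With $S(t)=2t/\sin2t$, differentiation gives $t(\log A)'=S(\alpha)-S(t)<0$. So $A$ is decreasing, and
$$
j_\gamma'(t)=\frac{2(1-t\cot t)}t\big(\Gamma(t)-\gamma\big),\qquad
\Gamma(t):=\frac{S(t)-S(\alpha(t))}{2(1-t\cot t)}.\tag{2.2}
$$
For instance, $\Gamma(\pi/6)=0.857\ldots$ and $\Gamma(\pi/8)=0.807\ldots$

**Lemma 2.2.** *The function $\Gamma$ is strictly increasing on $(0,\pi/4]$. It extends analytically to $t=0$, with $\Gamma(t)=\frac34+\frac{83}{240}t^2+O(t^4)$.*

*Proof.* Since $\alpha'=\frac12\sec^2\alpha$ and $\alpha(0)=0$, the Taylor series of $\alpha$ is odd with non-negative coefficients. By Pringsheim's theorem it converges on $[0,\pi/2)$.

Put $\tau=t^2$, and write $S(t)-1$, $S(\alpha(t))-1$ and $1-t\cot t$ as $\tau\varphi_1(\tau)$, $\tau\varphi_2(\tau)$ and $\tau\varphi_3(\tau)$. The series
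$$
\varphi_1=\tfrac23+\tfrac{14}{45}\tau+\cdots,\qquad
\varphi_2=\tfrac16+\tfrac{17}{360}\tau+\cdots,\qquad
\varphi_3=\tfrac13+\tfrac1{45}\tau+\cdots
$$
have non-negative coefficients and converge on $[0,1]$. The expansion follows from $2\Gamma=(\varphi_1-\varphi_2)/\varphi_3$.

For $\tau\le\pi^2/16<5/8$ we have $k\tau^{k-1}\le5/4$ for all $k\ge1$, so $\varphi_i'(\tau)\le\frac54(\varphi_i(1)-\varphi_i(0))$. Now $S(\alpha)=\alpha/(t-\alpha)$ and $\alpha(1)<0.56$ give $\varphi_2(1)<0.273$, while $\varphi_3(1)<0.358$. Hence $\varphi_2'<0.14$ and $\varphi_3'<0.04$ in this range. Moreover $\varphi_1'>0.31$, $\varphi_3\ge1/3$ and $0<\varphi_1-\varphi_2<\varphi_1(\pi^2/16)<1$. Therefore
$$
(\varphi_1-\varphi_2)'\varphi_3-(\varphi_1-\varphi_2)\varphi_3'>\frac{0.17}3-0.04>0.\qquad\square
$$

### 2.4. The polar of a polygon

Set $\psi(0)=0$ and, for $y>0$,
$$
\psi(y)=\max_{0\le\beta<\pi/2}\Big(\beta-\frac{g(\beta)}{y^2}\Big).
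$$
As $g'(\beta)=\tan^2\beta+2\sin^2\beta$ increases from $0$ to $\infty$, the maximum is attained where $g'(\beta)=y^2$. In terms of $u=\cos^2\beta$, this condition reads $y^2=z(u):=u^{-1}+1-2u$. We get
$$
\psi'(y)=\frac{2g(\beta)}{y^3}=\frac{2u}{(1+2u)^{3/2}},\qquad
\psi''(y)=-\frac{4y\,u^2(1-u)}{(1+2u)^{5/2}(1+2u^2)}.\tag{2.3}
$$
In particular, $\psi$ is concave.

**Proposition 2.3.** *Let $P$ be a convex polygon containing the origin in its interior, with side lengths $2x_i$. Then for every $\kappa>0$*
$$
|P^\circ|\ge\kappa^2\Big(\pi-\sum_i\psi(\kappa x_i)\Big).
$$

*Proof.* By scaling we may take $\kappa=1$. We first claim that if $q>0$ is continuous on $[0,\ell]$ and $q(s)^2+s^2$ is non-increasing, then
$$
\int_0^\ell\Theta(q(s))\,ds\le\psi(\ell),\qquad\text{where }\Theta(q)=q^{-1}-q^{-3}.\tag{2.4}
$$
Assume $\ell>0$. The function $\Theta$ increases up to $\sqrt3$ and then decreases, and $q$ is decreasing. Let $s_0$ be the point where $q$ is closest to $\sqrt3$. Put $r^2=q(s_0)^2+s_0^2>\ell^2$ and $\tilde q(s)=\sqrt{r^2-s^2}$. By the monotonicity assumption, $\tilde q(s)$ lies between $q(s)$ and $q(s_0)$, hence between $q(s)$ and $\sqrt3$. Thus $\Theta(q)\le\Theta(\tilde q)$. Finally, $\int_0^\ell\Theta(\tilde q)=\beta-g(\beta)/\ell^2$ with $\beta=\arcsin(\ell/r)$. This proves (2.4).

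We now roll $P$ along a line and follow the origin. Let $p(\theta)=\Phi_P^\circ(\cos\theta,\sin\theta)$ and $\sigma(\theta)=\int_0^\theta p$. Since $p+p''$ is the length measure of $P$, the function $\Lambda=\sigma+p'$ is a non-decreasing step function with jumps $2x_i$. Regard $p$ and $\Lambda$ as functions of $\sigma\in\mathbb R$. Then $p$ has period $2\sum x_i$, and
$$
\frac{d(p^2)}{d\sigma}=2(\Lambda-\sigma),\qquad
2\pi-2|P^\circ|=\int_0^{2\pi}(1-p^{-2})\,d\theta=\int_{\text{period}}\Theta(p)\,d\sigma.
$$

Let $a<b$ be consecutive values of $\Lambda$, so that $b-a=2x_i$ for some $i$. These intervals $[a,b]$, one for each side, tile a period. As $\Lambda$ is monotone and takes no value in $(a,b)$, there is $\sigma_0\in[a,b]$ such that $\Lambda\le a$ on $(a,\sigma_0)$ and $\Lambda\ge b$ on $(\sigma_0,b)$. Therefore (2.4) applies to $p(a+s)$ on $[0,\sigma_0-a]$ and to $p(b-s)$ on $[0,b-\sigma_0]$. By concavity of $\psi$,
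$$
\int_a^b\Theta(p)\,d\sigma\le\psi(\sigma_0-a)+\psi(b-\sigma_0)\le2\psi(x_i).
$$
Summing over the sides concludes the proof. $\square$

### 2.5. A comparison of sums

The next lemma is a standard type of argument in the theory of Chebyshev systems [KS].

**Lemma 2.4.** *Let $b\le1$, and let $F\in C([0,b))\cap C^2((0,b))$ with $F(0)=0$. Let $x\in(0,b)$. Suppose that $m=F''/f''$ is strictly increasing on $(0,x]$ and that $m\ge m(x)$ on $[x,b)$. If finitely many $x_i\in(0,b)$ and a real $n>0$ satisfy*
$$
\sum x_i=nx,\qquad\sum f(x_i)=nf(x),\tag{2.5}
$$
*then $\sum F(x_i)\le nF(x)$.*

*Proof.* Since $xf'(x)\ne f(x)$, we can choose $a_1,a_2$ such that $D(s)=a_1s+a_2f(s)-F(s)$ satisfies $D(x)=D'(x)=0$. Also $D(0)=0$, so Rolle's theorem, applied twice, gives $s_0\in(0,x)$ with $D''(s_0)=0$. As $D''=|f''|(m-a_2)$, the function $D$ is concave on $[0,s_0]$ and convex on $[s_0,b)$. It is non-negative on the second interval, and hence on the first. By (2.5), $0\le\sum D(x_i)=nF(x)-\sum F(x_i)$. $\square$

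## 3. Main results

We work in the plane until Theorem 3.4. We call a polygon in $\mathcal K_2$ with side lengths $2x_i$ *normalized* if all $x_i<1$ and $\sum f(x_i)=\pi$.

For a general polygon the side lengths do not determine the Cheeger constant. We get around this with Mahler's device of sliding a vertex [Ma].

**Proposition 3.1.** *Let $K\in\mathcal K_2$ be a polygon with $h_K(B)=1$, and let $L=B\ominus K$. There are a polygon $Q\in\mathcal K_2$ and $\lambda\ge1$ such that $\lambda Q$ is normalized and*
$$
Q\oplus L\subset B,\qquad|Q|=|K|,\qquad|Q^\circ|\le|K^\circ|.
$$

*Proof.* Consider the polygons $Q\in\mathcal K_2$ that have at most as many vertices as $K$ and satisfy $Q\oplus L\subset B$ and $|Q|=|K|$. This class is compact and contains $K$. Among the minimizers of $|Q^\circ|$ in it, choose one with the largest Euclidean perimeter.

We claim that for every vertex $v$ of $Q$ there is $y\in L$ with $|v+y|=1$. If not, let $e$ be parallel to the diagonal joining the two neighbours of $v$. Replacing $\pm v$ by $\pm(v+\tau e)$ gives polygons $Q_\tau$ in the class for small $|\tau|$. The convex function $1/|Q_\tau^\circ|$ has a maximum at $\tau=0$, so it is constant. The perimeter of $Q_\tau$ is strictly convex in $\tau$, which contradicts the choice of $Q$.

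Let $\nu_i$ be the outer normals of $Q$, let $2x_i$ be its side lengths, and let $\alpha_i=\arcsin x_i$. Here $x_i<1$ because $Q\subset B$. For $v,y$ as above, put $\nu=v+y$. Every $v'\in Q$ satisfies $|\nu+v'-v|\le1$, that is,
$$
\nu\cdot(v'-v)\le-\tfrac12|v'-v|^2.
$$
So $\nu$ lies in the normal cone of $Q$ at $v$. If $[v,v']$ is the $i$-th side, the inequality says that the angle between $\nu$ and $\nu_i$ has sine at least $x_i$. Hence the open arcs $I_i\subset\partial B$ with centre $\nu_i$ and half-width $\alpha_i$ are pairwise disjoint.

Let $E=\{y\in B:y\cdot\nu_i\le\cos\alpha_i\text{ for all }i\}$. Its length measure is that of $Q$ plus the arc length on $\partial B\setminus\bigcup I_i$. Thus $E=Q\oplus M$, where $M$ is compact and convex, and $\Phi^\circ_M$ is linear on the cone over each $I_i$. On $\partial B\setminus\bigcup I_i$ we have $\Phi_L^\circ\le1-\Phi^\circ_Q=\Phi_M^\circ$. By sublinearity, $\Phi_L^\circ\le\Phi_M^\circ$ on each $I_i$ too. So $L\subset M$, and the bilinearity of the mixed area gives
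$$
|L|\le|M|=|E|-\sum2x_i\cos\alpha_i+|Q|=\pi-\sum f(x_i)+|Q|.
$$
By Theorem 2.1, $|L|=|K|=|Q|$. Therefore $\sum f(x_i)\le\pi$. The sum $\sum f(\lambda x_i)$ exceeds $\pi$ when $\lambda\max x_i=1$, so a suitable $\lambda\ge1$ exists. $\square$

Let $P$ be normalized. Since $f(s)/s$ is strictly decreasing, there are a unique $x\in[\min x_i,\max x_i]$ and a unique real $n$ satisfying (2.5). We set
$$
t=f(x)=\frac\pi n,\qquad\Delta=\sum x_i(x_i^2-x^2)^2,\qquad n_*=\#\{i:x_i>x/3\}.
$$
By symmetry, $n_*$ is even. We now show that the "regular $n$-gon" is better than $P$ for both normalizations at once.

**Proposition 3.2.** *There is an absolute constant $c>0$ such that every normalized polygon with $|P|>A(\pi/4)$ satisfies $t<\pi/4$ and*
$$
|P|\le A(t)-c\Delta,\qquad|P^\circ|\ge A^\circ(t),\qquad\Delta\ge c\,t^5|n-n_*|.
$$

*Proof.* From $f(0.4039)<\pi/4<f(0.404)$ we get
$$
A(\pi/4)>0.652,\qquad f(s)\ge1.944\,s\quad\text{whenever }f(s)\le\pi/4.\tag{3.1}
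$$
Let $R>\max x_i$ solve $\sum\arcsin(x_i/R)=\pi$. It exists because the longest side occurs at least twice. Among polygons with given sides the cyclic one has the largest area, so
$$
|P|\le\sum F_R(x_i)-\pi R^2,\qquad
F_R(s):=R^2f(s/R)=\min_{0<\beta\le\pi/2}\big(s^2\cot\beta+R^2\beta\big).\tag{3.2}
$$

*Step 1: all $x_i$ are smaller than $0.53$.* Suppose that $s=\max x_i\ge0.53$, so that $f(s)>1.008$. Set aside two opposite sides of length $2s$, and let $\ell$ be the sum of the remaining $x_i$. These come in pairs, so each satisfies $f(x_i)\le\pi/2-f(s)<\pi/4$. By (3.1),
$$
\ell\le\frac{\pi-2f(s)}{1.944}<0.58 .
$$
The function $s(\pi-2f(s))$ has derivative at most $4(1-2s)\sqrt{1-s^2}$, so it decreases on $[1/2,1]$. Hence $s\ell<0.53\cdot0.58$. Also $\phi:=\ell/(2s)<0.55$.

In (3.2), take $\beta=\pi/2-\phi$ for the two long sides and $\beta_i=2\phi x_i/\ell$ for the others. These angles sum to $\pi$. Using $\cot\beta_i\le1/\beta_i$, we obtain
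$$
|P|\le2s^2\tan\phi+\frac{\ell^2}{2\phi}=s\ell\Big(1+\frac{\tan\phi}\phi\Big)<0.3074\cdot2.115<0.651,
$$
which contradicts $|P|>A(\pi/4)$.

*Step 2: the area.* The convex function $\arcsin(3s/2)-f(s)$ vanishes at $0$ and is negative at $0.53$. So $\sum\arcsin(3x_i/2)<\pi$, that is, $R<2/3$. For $F(s)=F_R(s)-s^3/2$ we have
$$
m=\frac{F''}{f''}=\sqrt{1-s^2}\Big(\frac1{\sqrt{R^2-s^2}}+\frac32\Big),\qquad
2\sqrt{1-s^2}\,\frac{dm}{d(s^2)}=\frac{1-R^2}{(R^2-s^2)^{3/2}}-\frac32\ge\frac38 .
$$
Apply Lemma 2.4 with $b=R$, and then (3.2) with $\beta=t$. This gives
$$
|P|\le nF_R(x)-\pi R^2-\frac\delta2\le A(t)-\frac\delta2,\qquad\delta:=nx^3-\sum x_i^3.
$$

Write $f(s)=s\chi(s^2)$, where $\chi(\tau)=2\int_0^1\sqrt{1-\tau r^2}\,dr$. On $[0,0.53^2]$ both $\chi'$ and $\chi''$ lie between two negative constants. By (2.5) and Taylor's formula, for suitable $\tau_i$,
$$
0=\sum x_i\big(\chi(x_i^2)-\chi(x^2)\big)=-\chi'(x^2)\,\delta+\frac12\sum\chi''(\tau_i)\,x_i(x_i^2-x^2)^2.
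$$
Hence $C^{-1}\Delta\le\delta\le C\Delta$ for an absolute constant $C$, and the area estimate follows. In particular $A(t)>A(\pi/4)$, so $t<\pi/4$.

*Step 3: the polar.* Let $\kappa^2=g'(t)/x^2$. The function $G=g^{1/3}$ satisfies $G(0)=0$, $G'(0)=1$ and $G''=\frac49\sin^3t\,\cos^{-7/3}t\ge0$. So $g'(t)/t^2=3(G/t)^2G'$ increases from $3$ to $32/\pi^2$ on $(0,\pi/4]$. Since $1.944\le t/x\le2$, we get $11<\kappa^2<13$.

Take $F(s)=\psi(\kappa s)$ and $b=0.53$, and define $u$ by $z(u)=\kappa^2s^2$. Then $u$ decreases as $s$ increases. We have $u>1/2$ for $s\le x$. We also have $u>0.3$ for $s<b$, because $13b^2<56/15=z(0.3)$. By (2.3),
$$
\frac{F''}{f''}=2\kappa^2H(u),\qquad H(u)=\frac{u^2(1-u)}{(1+2u)^{5/2}(1+2u^2)}\sqrt{\kappa^2-z(u)}.
$$
The function $\log H$ is strictly concave on $[0.3,1)$. Indeed, $\kappa^2-z$ is positive and concave there, and the logarithm of the fraction has second derivative
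$$
\Big(\frac{10}{(1+2u)^2}-\frac2{u^2}\Big)+\Big(\frac{8u^2-4}{(1+2u^2)^2}-\frac1{(1-u)^2}\Big),
$$
in which both brackets are negative. Moreover,
$$
\frac{H(0.3)}{H(0.5)}>1.119\sqrt{\frac{\kappa^2-56/15}{\kappa^2-2}}>1.119\cdot0.898>1.
$$
So $H$ is strictly decreasing on $[0.5,1)$, and $H\ge H(0.5)$ on $[0.3,0.5]$. The hypotheses of Lemma 2.4 therefore hold. Together with Proposition 2.3 and $\psi(\kappa x)=t-g(t)/g'(t)$, it gives
$$
|P^\circ|\ge\kappa^2\big(\pi-n\psi(\kappa x)\big)=\frac{n\,g(t)}{x^2}=A^\circ(t).
$$

*Step 4: the number of sides.* For $y\ge0$,
$$
\Big|\tfrac32y-\tfrac12y^3-\mathbf 1_{\{y>1/3\}}\Big|\le2y(y^2-1)^2.
$$
For $y\le1/3$ this follows from $2(8/9)^2>3/2$. For $y>1/3$ the left side is $\frac12(y-1)^2(y+2)$, and $y+2\le4y(y+1)^2$. Summing over $y=x_i/x$ gives
$$
\Big|n+\frac{\delta}{2x^3}-n_*\Big|\le\frac{2\Delta}{x^5}.
$$
Since $0\le\delta\le C\Delta$ and $t/2\le x<1$, the last estimate of the statement follows. $\square$

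In the next theorem, uniqueness is meant up to rotations and dilations.

**Theorem 3.3.** *Let $N=2$.*

1. *If $0\le\gamma\le3/4$, the disc is the unique minimizer of $\mathcal J_\gamma$. If $\gamma>3/4$, it is not a minimizer.*
2. *For every even $n\ge6$, the regular $n$-gon is the unique minimizer of $\mathcal J_\gamma$ for all $\gamma$ in an open interval containing $\Gamma(\pi/n)$.*
3. *There is $\varepsilon>0$ such that, for $3/4<\gamma<3/4+\varepsilon$, minimizers exist and all of them are regular polygons. As $\gamma\downarrow3/4$, their number of sides is asymptotic to $\pi\sqrt{83/240}\,(\gamma-3/4)^{-1/2}$.*

*Proof.* Let $0\le\gamma\le0.9$ and $\mu=\min_Tj_\gamma$. Set
$$
\mathcal E(K)=\gamma\log|K^\circ|-(1-\gamma)\log|K|=\gamma\log V(K)-\log|K|,
$$
so that $\mathcal E(K)=2\log\mathcal J_\gamma[K]$ when $h_K(B)=1$. Define
$$
d(t)=\frac{c^2}{20}\,t^5\operatorname{dist}(\pi/t,2\mathbb Z),\qquad d(0)=0.
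$$
This function is continuous on $[0,\pi/4]$ and vanishes exactly on $T$.

Let $P$ be normalized. If $|P|\le A(\pi/4)$, Mahler's inequality gives $\mathcal E(P)\ge j_\gamma(\pi/4)$. Otherwise put $\eta=A(t)-|P|$. Proposition 3.2 gives $\eta\ge c\Delta\ge20\,d(t)$ and, since $A(t)<1$,
$$
\mathcal E(P)\ge j_\gamma(t)+\frac1{10}\log\frac{A(t)}{|P|}\ge j_\gamma(t)+d(t)+\frac\eta{20}.\tag{3.3}
$$

*Step 1: a criterion.* Suppose that
$$
j_\gamma(\pi/4)>\mu\qquad\text{and}\qquad j_\gamma+d\ge\mu\ \text{ on }[0,\pi/4].\tag{3.4}
$$
We claim that the minimizers of $\mathcal J_\gamma$ are exactly the $W_t$ with $t\in T$ and $j_\gamma(t)=\mu$. It suffices to show that any $K\in\mathcal K_2$ with $h_K(B)=1$ and $\mathcal E(K)\le\mu$ is one of them.

Take polygons $K_k\to K$ with $h_{K_k}(B)=1$, and let $L_k,Q_k,\lambda_k$ be given by Proposition 3.1. By (3.4), $\mathcal E\ge\mu$ on normalized polygons, so
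$$
\mu\le\mathcal E(\lambda_kQ_k)\le\mathcal E(K_k)-2\log\lambda_k.
$$
Hence $\lambda_k\to1$ and $\mathcal E(\lambda_kQ_k)\to\mu<j_\gamma(\pi/4)$. So (3.3) applies to $\lambda_kQ_k$ for large $k$, and the corresponding $\eta_k$, $\Delta_k$ and $d(t_k)$ tend to zero.

Along a subsequence, $Q_k\to Q$, $L_k\to L$ and $t_k\to t\in T$, with $j_\gamma(t)=\mu$. We have $|Q|=|L|=|K|=A(t)$. The perimeter of $Q$ is $\lim2\pi x(t_k)/t_k$, which is the perimeter of $W_t$.

If $t=0$, the isoperimetric inequality gives $Q=W_0$. If $t=\pi/n$, then $n_*=n$ for large $k$, and the remaining sides of $\lambda_kQ_k$ have total length $O(\Delta_k)$. By weak convergence of the length measures, $Q$ is a polygon with at most $n$ sides. The polygonal isoperimetric inequality then gives $Q=W_t$, up to a rotation.

It remains to show that $K=Q$. The set $L$ is contained in both $B\ominus K$ and $B\ominus Q$. By Theorem 2.1 these three convex sets have the same area, so they coincide.

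For every extreme point $v$ of $Q$, there is a smooth point $y$ of $\partial L$ with outer unit normal $y+v$. For the disc, take $y=v$. For a regular polygon, $L=\bigcap_v(B-v)$, and by symmetry each of these discs contributes an arc to $\partial L$.

Since $y\in\partial(B\ominus K)$, there is $v'\in K$ with $|y+v'|=1$. As $L\subset B-v'$, the vector $y+v'$ is also an outer unit normal to $L$ at $y$. Thus $v=v'\in K$. So $Q\subset K$, and equality of the areas gives $K=Q$.

*Step 2: proof of (1).* If $\gamma\le3/4$, then $j_\gamma$ is strictly increasing by (2.2) and Lemma 2.2. So (3.4) holds, and $\mu$ is attained only at $0$. For any $\gamma>3/4$, the function $j_\gamma$ is strictly decreasing near $0$, so regular polygons with many sides are better than the disc.

*Step 3: proof of (2).* Let $t_0=\pi/n$ and $\bar\gamma=\Gamma(t_0)\le\Gamma(\pi/6)<0.9$. The function $j_{\bar\gamma}$ has a strict global minimum on $[0,\pi/4]$ at $t_0$, and $d$ grows linearly near $t_0$. So there is $c_n>0$ with
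$$
j_{\bar\gamma}(t)+d(t)-j_{\bar\gamma}(t_0)\ge c_n|t-t_0|\qquad\text{on }[0,\pi/4].
$$
The Lipschitz constant of $j_\gamma-j_{\bar\gamma}$ is $O(|\gamma-\bar\gamma|)$. For $\gamma$ close to $\bar\gamma$ we thus have $j_\gamma(t)+d(t)>j_\gamma(t_0)$ for all $t\ne t_0$, and Step 1 applies.

*Step 4: proof of (3).* For $\gamma$ slightly above $3/4$, let $t_\gamma=\Gamma^{-1}(\gamma)$. Let $t_-<t_+$ be consecutive points of $T$ with $t_-\le t_\gamma\le t_+<\pi/4$. The function $j_\gamma$ decreases up to $t_\gamma$ and then increases. So $\mu=\min j_\gamma(t_\pm)$, and $j_\gamma>\mu$ outside $[t_-,t_+]$.

We have $t_+-t_-=O(t_\gamma^2)$ and $\Gamma'(t)=O(t)$. Hence, on $[t_-,t_+]$, formula (2.2) and the definition of $d$ give
$$
|j_\gamma'|=O(t_\gamma^4),\qquad d(t)\ge c'\,t_\gamma^3\min\{t-t_-,\,t_+-t\},
$$
with an absolute constant $c'>0$. Therefore (3.4) holds when $t_\gamma$ is small, and the minimizers are among $W_{t_\pm}$. Their number of sides is $\pi/t_\gamma+O(1)$, and Lemma 2.2 gives the asymptotics. $\square$

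We now show that the ball is optimal for small weights in every dimension.

**Theorem 3.4.** *For every $N\ge2$ there is $\gamma_N\in[1/(3N^2),1]$ such that, for $\gamma\in[0,1]$, the ball minimizes $\mathcal J_\gamma$ if and only if $\gamma\le\gamma_N$. For $\gamma<\gamma_N$, balls are the only minimizers.*

*Proof.* By the Blaschke–Santaló inequality, $\mathcal J_\gamma[K]/\mathcal J_\gamma[B]$ is non-increasing in $\gamma$. So the weights for which $B$ is optimal form a closed interval $[0,\gamma_N]$. If $K$ is optimal for some $\gamma<\gamma_N$, then $\mathcal J_{\gamma_N}[K]\ge\mathcal J_{\gamma_N}[B]$ forces $V(K)=V(B)$. Hence $\mathcal J_0[K]=\mathcal J_0[B]$, and $K$ is a ball.

For the lower bound, by continuity we may assume that $K$ is smooth with positive curvature. We scale it so that $|K|=\omega_N$. Write $h_K(B)=Na$, and let $E\subset B$ be a convex set attaining this value. By (2.1), $1\le\omega_N/|E|\le a^N$. By convexity, $\operatorname{Per}_B(E)\le N\omega_N$. Applying (2.1) to the anisotropy $K\oplus NB$ gives
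$$
\Big(\frac{|K\oplus NB|}{\omega_N}\Big)^{1/N}\le\frac{\operatorname{Per}_K(E)+N\operatorname{Per}_B(E)}{N|E|}\le a+Na^N\le(N+1)a^N.
$$

Let $w$ be the mean of $\Phi_K^\circ$ on the sphere. All mixed volumes of $K$ and $B$ are at least $\omega_N$, by the Alexandrov–Fenchel inequality, and the one that is linear in $K$ equals $w\omega_N$. So Steiner's formula gives
$$
|K\oplus NB|\ge\omega_N\big((N+1)^N+N^N(w-1)\big).
$$
Since $(1+1/N)^N<3$, the two estimates and Bernoulli's inequality yield
$$
w\le1+3(a^{N^2}-1)\le a^{3N^2}.
$$
By Jensen's inequality, $|K^\circ|\ge\omega_Nw^{-N}$. Thus $\mathcal J_\gamma[K]/\mathcal J_\gamma[B]\ge aw^{-\gamma}\ge1$ whenever $\gamma\le1/(3N^2)$. $\square$

## 4. Examples

Two families of competitors complete the proof of (1.2).

### 4.1. $K$ is a truncated ball

Cutting off small caps is a known way of lowering the Mahler volume [RSW]. For small $a>0$ and $\theta=1-1/N$, let
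$$
K=B\cap\{|y_N|\le\cos a\},\qquad E=B\cap\{|y_N|\le\cos\theta a\},\qquad
\varepsilon=\frac{2\omega_{N-1}a^{N+1}}{N(N+1)\omega_N}.
$$
On the unit sphere, $\Phi_K^\circ=\cos(a-s)$ at angular distance $s\le a$ from the poles, and $\Phi_K^\circ=1$ elsewhere. As $a\to0$,
$$
|K|=\omega_N\big(1-N\varepsilon+o(\varepsilon)\big),\qquad|K^\circ|=\omega_N\big(1+\varepsilon+o(\varepsilon)\big).
$$
Integrating $\Phi^\circ_K(\nu_E)-y\cdot\nu_E$ over the flat and the spherical parts of $\partial E$, we get
$$
\begin{aligned}
\operatorname{Per}_K(E)-N|E|
&=\omega_{N-1}a^{N+1}\Big(\theta^{N-1}(\theta^2-1)-(N-1)\int_\theta^1(1-s)^2s^{N-2}\,ds+o(1)\Big)\\
&=-N\omega_N\,\varepsilon\Big(\frac1N+\theta^{N+1}+o(1)\Big).
\end{aligned}
$$
Using $E$ as a competitor for $h_K(B)$ gives
$$
\frac{\mathcal J_\gamma[K]}{\mathcal J_\gamma[B]}\le1+\varepsilon\,\theta\,(1-\gamma-\theta^N)+o(\varepsilon).
$$
Hence $\gamma_N\le1-(1-1/N)^N$. By Theorem 3.3, this is an equality for $N=2$.

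### 4.2. $K$ is a Euclidean sum of polygons

Let $P\in\mathcal K_2$ be a regular $n$-gon of area $\pi$, with gauge $\|\cdot\|_P$, and let $t=\pi/n$. For $k=\lfloor N/2\rfloor$, let $K_N$ be the unit ball of the norm
$$
\|y\|^2=\sum_{i=1}^k\|y_i\|_P^2+|y'|^2,\qquad y=(y_1,\dots,y_k,y')\in(\mathbb R^2)^k\times\mathbb R^{N-2k}.
$$
Its polar is built in the same way from $P^\circ$. Integrating $e^{-\|y\|^2}$ and its dual analogue gives
$$
|K_N|=\omega_N,\qquad|K_N^\circ|=\omega_N(\sin t/t)^{2k}.
$$

Let $Y$ have density proportional to $e^{-\|y\|^2}$. Its blocks are independent. By the law of large numbers, $|Y|^2/\|Y\|^2$ converges in probability, as $N\to\infty$, to
$$
\rho^2:=\frac{\mathbb E|Y_1|^2}{\mathbb E\|Y_1\|_P^2}=t\cot t\,\Big(1+\frac{\tan^2t}3\Big)=1+O(t^4).
$$
A uniform point of $K_N$ is distributed as $U^{1/N}Y/\|Y\|$, with $U$ independent and uniform on $[0,1]$. So for $r>\rho$, the set $E_N=B\cap r^{-1}K_N$ satisfies $|E_N|/|r^{-1}K_N|\to1$. By monotonicity of mixed volumes,
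$$
\operatorname{Per}_{K_N}(E_N)\le\operatorname{Per}_{K_N}(r^{-1}K_N)=Nr\,|r^{-1}K_N|.
$$
Letting $N\to\infty$ and then $r\downarrow\rho$, we obtain
$$
\limsup_{N\to\infty}\frac{\mathcal J_\gamma[K_N]}{\mathcal J_\gamma[B]}\le\rho\Big(\frac{\sin t}t\Big)^\gamma=1-\frac\gamma6t^2+O(t^4).
$$
For any fixed $\gamma>0$, this is smaller than $1$ when $n$ is large. Hence $\gamma_N\to0$.

## 5. Final remarks and open questions

We have found the exact range in which the Euclidean norm is optimal for the disc, and the minimizers that replace it just beyond that range. Two questions are not settled by our arguments.

- Is every planar minimizer a regular polygon for all $\gamma>3/4$? Theorem 3.3 leaves finitely many intervals of weights undecided. One of them contains $\gamma=1$, the case of the conjecture in [PS], which we neither use nor prove.
- What is $\gamma_N$ for $N\ge3$, and at what rate does it tend to zero?

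**Remark 5.1.** No second variation at the disc can detect the threshold. Let $K\in\mathcal K_2$ have perimeter $\pi$ and radius of curvature at most $1$. This is the case when it has perimeter $\pi$ and its support function is $C^2$-close to that of $\frac12B$. Then $K$ is a Minkowski summand of $B$, so $|B\ominus K|=|B|-\operatorname{Per}_B(K)+|K|=|K|$, and $h_K(B)=1$. The isoperimetric and Jensen inequalities give $|K|\le\pi/4$ and $|K^\circ|\ge4\pi$. Thus $\mathcal J_\gamma[K]\ge\mathcal J_\gamma[B]$ for all $\gamma\in[0,1]$.

**Remark 5.2.** Theorem 3.3(2) and (1.1) also solve a problem in which both volumes are constrained. Let $n\ge6$ be even. Among all $K\in\mathcal K_2$ of given area with $V(K)\le n^2\sin^2(\pi/n)$, the regular $n$-gon is the only one that minimizes $h_K(B)$.
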